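\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\dds}{d_{\mathrm{DS}}}

\title{Tournaments Separate Multiclass Learnability\\ from Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sample compression scheme keeps a few examples from a labeled sample and recovers all the other labels from them. Pabbaraju showed that for some multiclass hypothesis class of DS dimension $1$, every such scheme has size $\Omega((\log m)^{1-o(1)})$ on samples of size $m$. That proof, like its later sharpening to $\Omega(\log m)$, rests on a strong refutation of the Alon--Saks--Seymour conjecture. We give an elementary proof of about a page that assumes no outside result and yields the bound $\log_2 m-2\log_2\log_2 m$. The examples in our samples sit on the vertices of a tournament, and each point lists the labels of its out-neighbors. The DS dimension is $1$ because every two vertices are joined by an arc. Compression is hard because a random tournament has no small dominating set.
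\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning algorithms depend on only a few of their training examples. To fit an interval to labeled points on a line, for instance, it is enough to remember the leftmost and rightmost positive points. Littlestone and Warmuth \cite{LW86} abstracted this into the notion of a \emph{sample compression scheme}: a compressor selects a subsample and a short bit string, and a reconstructor uses them to label the whole sample. They proved that small schemes yield PAC learners, and asked whether every learnable class has a scheme whose size does not grow with the sample size $m$.

For binary classes, \cite{MY16} proved that the answer is yes. With arbitrarily many labels, a class is learnable exactly when its DS dimension \cite{DS14} is finite \cite{BCD22}, and every learnable class has a scheme of size logarithmic in $m$ \cite{DMY16}. Here, however, the dependence on $m$ cannot be removed. Pabbaraju \cite[Theorem~1]{Pab24} found a class of DS dimension $1$ that requires size $\Omega((\log m)^{1-o(1)})$, and later improved this to the optimal order $\Omega(\log m)$ \cite{Pab26a,Pab26b}.

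Both of these lower bounds are reductions from counterexamples to the Alon--Saks--Seymour conjecture, which are in turn built from query complexity separations and lifting theorems. Is any of this machinery needed to obtain a class that is hard to compress?

It is not. We give a direct proof of the following statement, which implies the theorem of \cite{Pab24}. All logarithms are to base $2$.

\begin{theorem}[Learnable but not compressible]
\label{thm:main}
Let $\mcY=\{0,1,2,\dots\}$. There are a countable domain $\mcX$ and a class $\mcH\subseteq\mcY^{\mcX}$ such that:
\begin{enumerate}
\item[(1)] $\dds(\mcH)=1$.
\item[(2)] For every sample compression scheme for $\mcH$ and every $m\ge16$, the size $k(m)$ of the scheme obeys
\[
k(m)>\log m-2\log\log m.
\]
\end{enumerate}
\end{theorem}

The idea can be seen on the directed triangle $1\to2\to3\to1$. Given labels $a,b,c$ for the three vertices, let each point consist of a vertex together with the label of its out-neighbor. This gives the sample
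\[
(1,b)\mapsto a,\qquad (2,c)\mapsto b,\qquad (3,a)\mapsto c.
\]
Among any two of these points, one spells out the label of the other, which prevents the pair from being shattered. Yet a reconstructor that holds the first example and is asked about the point $(3,a)$ has not seen $c$, and a short bit string cannot name $c$ if there are many labels. To prove Theorem~\ref{thm:main}, we replace the triangle by a random tournament on $m$ vertices.

\section{Preliminaries and Background}
\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. All hypotheses are total functions from $\mcX$ to $\mcY$. A \emph{sample} is a finite sequence of examples $(x,y)\in\mcX\times\mcY$. It is \emph{realizable} by $\mcH$ if some $h\in\mcH$ has $h(x)=y$ for all of its examples. The next two definitions agree with those used in \cite{Pab24}.

\subsection{DS Dimension}

\begin{definition}[DS dimension \cite{DS14}]
A class $\mcH$ \emph{DS-shatters} a sequence $(x_1,\dots,x_d)$ if it has a finite nonempty subclass $\mcF$ in which every $f\in\mcF$ has an \emph{$i$-neighbor} for every $i\in[d]$. This means some $g\in\mcF$ with $g(x_i)\ne f(x_i)$ and $g(x_j)=f(x_j)$ for all $j\neq i$. The \emph{DS dimension} $\dds(\mcH)$ is the greatest length of a DS-shattered sequence.
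\end{definition}

\subsection{Sample Compression Schemes}

\begin{definition}[Sample compression \cite{LW86,AHHM22}]
A \emph{sample compression scheme} for $\mcH$ is a pair of maps $(\kappa,\rho)$. The compressor $\kappa$ sends a sample $S$ to a pair $(S',B)$, where $S'$ is a sequence of examples occurring in $S$ and $B$ is a bit string. The reconstructor $\rho$ sends each such pair to a function $\mcX\to\mcY$. Whenever $S$ is realizable by $\mcH$, we require that $\rho(\kappa(S))(x)=y$ for every $(x,y)$ in $S$. The \emph{size} $k(m)$ is the supremum of $\max(|S'|,|B|)$ over samples $S$ of length $m$.
\end{definition}

\begin{remark}
The sequence $S'$ may reorder or repeat examples, and the output of $\rho$ need not belong to $\mcH$. The lower bound allows for all of this.
\end{remark}

\subsection{Tournaments}

\begin{definition}[Tournament, dominating set]
A \emph{tournament} on $[m]$ is a directed graph without loops that has exactly one of the arcs $i\to j$ and $j\to i$ for each pair $i\ne j$. A set $D\subseteq[m]$ is \emph{dominating} if for every $i\notin D$ there is some $j\in D$ with $j\to i$.
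\end{definition}

\subsection{Earlier Proofs and Borrowed Ideas}
\label{subsec:earlier}

The proof in \cite{Pab24} is the last link in a chain. First, \cite{BBG21} construct unambiguous DNFs with a nearly quadratic gap between width and certificate complexity. The lifting theorem of \cite{GLM16} turns these into a communication problem, and hence into graphs whose chromatic number is quasipolynomial in their biclique partition number. Next, \cite{AHHM22} convert the graphs into a partial concept class that has no small disambiguation, and therefore no small compression scheme. Finally, \cite{Pab24} makes this class total. The sharper bound in \cite{Pab26a} replaces the first two steps by a new randomized DNF construction and a lifting theorem with a spectral proof, and keeps the later reductions. In a different direction, \cite{BKT26} obtain partial classes that are hard to disambiguate without using such graphs. They rely instead on recent Ramsey theorems, and their main theorems give no rate in $m$.

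Our proof uses no DNFs, lifting, chromatic numbers or Ramsey theory. It does use three known ideas, each of which we prove where it is needed. The first is to give each hypothesis a private label for the points we do not care about. This is how \cite{Pab24} makes a partial class total, and labels that identify a hypothesis already appear in the first Cantor class of \cite{DS14}. The second is Erd\H{o}s's union bound for tournaments with no small dominating set \cite{Erd63}. The third is the basic count behind hat guessing games (see, e.g., \cite{BHKL08}): a player who cannot see their own hat, which has one of $q$ colors, guesses it correctly on only a $1/q$ fraction of the colorings.

What we add is the class itself, in which a point lists the labels of its out-neighbors, and the resulting link between compression and domination. We do not know of an earlier appearance of this construction. Other classes built from tournaments have been used to study no-clash teaching \cite{Sim22} and local regularization \cite{Hou26}.

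\section{Lower Bound via Tournaments}
\label{sec:lb}

We begin with the tournaments.

\begin{lemma}[Erd\H{o}s \cite{Erd63}]
\label{lem:erdos}
For every $m\ge16$, there is a tournament $T_m$ on $[m]$ in which every dominating set has more than $\log m-2\log\log m$ vertices.
\end{lemma}
\begin{proof}
Let $L=\log m$ and $t=\lfloor L-2\log L\rfloor$, so that $0\le t\le L\le m/4$ and $2^{-t}\ge L^2/m$. Orient each pair by an independent fair coin. For a fixed set $D$ of $t$ vertices, each vertex outside $D$ independently receives no arc from $D$ with probability $2^{-t}$. Hence some set of $t$ vertices is dominating with probability at most
\[
m^t(1-2^{-t})^{m-t}\le 2^{L^2}e^{-3L^2/4}<1.
\]
A tournament with no dominating set of size $t$ has no smaller one either.
\end{proof}

We now define the class. Let $E=\{0,2,4,\dots\}$, and call an element of $\bigcup_{m\ge16}E^m$ a \emph{word}. There are countably many words, so we can give each word $w$ its own odd label $\ell(w)\in\mcY$. For a word $w\in E^m$ and a vertex $i\in[m]$, define the point
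\[
x_i(w)=\bigl(m,\ i,\ (w_j)_{j\,:\,i\to j\text{ in }T_m}\bigr).
\]
Note that $x_i(w)$ does not depend on $w_i$. Let $\mcX$ be the set of all such points, and let $\mcH$ contain, for each word $w$, the hypothesis
\[
h_w(x)=\begin{cases}
w_i&\text{if }x=x_i(w)\text{ for some }i,\\
\ell(w)&\text{otherwise.}
\end{cases}
\]
This is well defined because a point records its vertex $i$.

\begin{lemma}[No pair is shattered]
\label{lem:ds}
$\dds(\mcH)=1$.
\end{lemma}
\begin{proof}
If $w$ and $w'$ differ only in the first coordinate, then $h_w$ and $h_{w'}$ disagree at the point $x_1(w)=x_1(w')$. So $\dds(\mcH)\ge1$.

Suppose that $\mcF$ witnesses the shattering of a sequence of length at least $2$. Its first two points $x,x'$ are distinct, since neighbors agree on one and disagree on the other. Every member of $\mcF$ shares its label at $x$ with its $2$-neighbor, and its label at $x'$ with its $1$-neighbor. No two hypotheses share an odd label, so all these labels are even. We can therefore write $x=(m,i,u)$ and $x'=(m,j,v)$, where
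\[
x=x_i(w)\quad\text{and}\quad x'=x_j(w)\qquad\text{for every }h_w\in\mcF.
\]
As $x\ne x'$, we have $i\ne j$, and by symmetry we may assume that $i\to j$. Then $h_w(x')=w_j=u_j$ for every $h_w\in\mcF$. So no two members of $\mcF$ disagree at $x'$, a contradiction.
\end{proof}

It remains to show that a compressor can do no better than to keep a dominating set.

\begin{lemma}[Compression implies domination]
\label{lem:dom}
For every sample compression scheme $(\kappa,\rho)$ for $\mcH$ and every $m\ge16$, the tournament $T_m$ has a dominating set of size at most $k(m)$.
\end{lemma}
\begin{proof}
Suppose not. Then $k(m)$ is finite, since $[m]$ is dominating. For $w\in E^m$, let $S(w)$ be the sample of length $m$ whose $i$th example is $(x_i(w),w_i)$; it is realized by $h_w$. Define the \emph{type} of $w$ to be $(j_1,\dots,j_r;B)$, where $\kappa(S(w))$ consists of the examples at positions $j_1,\dots,j_r$, in this order, and the bit string $B$. Since $r,|B|\le k(m)$, the number $N$ of types is finite.

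Fix a type. The set $\{j_1,\dots,j_r\}$ is not dominating, so some vertex $i$ lies outside it and receives no arc from it. Thus neither the examples at positions $j_1,\dots,j_r$ nor the point $x_i(w)$ depend on $w_i$. If two words $w,w'$ of this type agree outside coordinate $i$, it follows that
\[
w_i=\rho\bigl(\kappa(S(w))\bigr)\bigl(x_i(w)\bigr)=\rho\bigl(\kappa(S(w'))\bigr)\bigl(x_i(w')\bigr)=w'_i.
\]
So a word of this type is determined by its $m-1$ coordinates other than $i$.

Now take $Q\subseteq E$ with $|Q|=N+1$. Each type accounts for at most $|Q|^{m-1}$ words in $Q^m$. Hence $|Q|^m\le N|Q|^{m-1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is Lemma~\ref{lem:ds}. Part (2) follows from Lemmas~\ref{lem:erdos} and~\ref{lem:dom}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof in \cite{Pab24} uses many labels only at its last step, and its hard samples are binary. We use many labels in the hard samples as well. A single hidden label is then enough to defeat the reconstructor, which is why a counting argument suffices. We close by examining how tight the bound is, what else the proof gives, and what it does not give. None of this is needed for Theorem~\ref{thm:main}.

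\subsection{Upper Bound for the Same Class}

The classical greedy bound for dominating sets in tournaments shows that our analysis of $\mcH$ is tight up to the lower-order term.

\begin{proposition}
\label{prop:ub}
The class $\mcH$ has a sample compression scheme with $k(n)\le\log(n+1)$ for all $n\ge1$, in which the bit string is always empty.
\end{proposition}
\begin{proof}
On an unrealizable sample, keep nothing. Consider a sample of length $n$ realized by $h_w$, where $w\in E^m$. If it has an example with an odd label, keep that example; the label identifies $h_w$, which the reconstructor outputs.

Otherwise, the examples are $(x_i(w),w_i)$ for $i$ in a set $I$ of at most $n$ vertices. While $s\ge1$ vertices of $I$ remain, one of them has arcs to at least $(s-1)/2$ of the others. Keep its example, and delete it and its out-neighbors. Each round at least halves $s+1$, so there are at most $\log(n+1)$ rounds. For each $i\in I$, the value $w_i$ is now visible in a kept example, either as its label or inside its point. The reconstructor gives the label $w_i$ to every point $(m,i,u)$ for which $w_i$ is visible, and the label $0$ to all other points.
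\end{proof}

Thus the optimal compression size for $\mcH$ is $(1+o(1))\log m$. More generally, every class of DS dimension $d$ has a scheme of size $O(d\log m)$ \cite{Pab26b}, so no other class improves Theorem~\ref{thm:main} by more than a constant factor.

\subsection{Long Bit Strings and Lists}

Lemma~\ref{lem:dom} uses the bound on $|B|$ only to see that there are finitely many types. So even if $|B|$ may be as large as any prescribed finite function of $m$, the compressor must keep more than $\log m-2\log\log m$ \emph{examples} from some sample of length $m$. Binary samples cannot force this, since $m$ bits can encode the labels on a known set of $m$ points.

The same bound holds if the reconstructor outputs at each point a list of at most $p$ labels, which only has to contain the correct one. Indeed, the type of $w$ and its coordinates other than $i$ now determine a list containing $w_i$. Each type then accounts for at most $p|Q|^{m-1}$ words in $Q^m$, and we take $|Q|=pN+1$. For each $p$, a learnable class with no $p$-list compression scheme of bounded size was first given in \cite[Theorem~3]{HMW24}. The class $\mcH$ serves for all $p$ at once.

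\subsection{Finitely Many Labels}

The price of the short proof is a large label space. To rule out schemes of size $k=\lfloor\log m-2\log\log m\rfloor$, the proof needs only the hypotheses $h_w$ with $w\in Q^m$, where $|Q|$ exceeds the number of possible types. That number is at most $(m+1)^k2^{k+1}=2^{O(\log^2m)}$. This finite subclass uses $c=|Q|+|Q|^m=2^{O(m\log^2m)}$ labels, so in terms of $c$ our bound is only $\Omega(\log\log c)$. The route through the Alon--Saks--Seymour problem gives the much stronger bound $\Omega(\sqrt{\log c})$ for classes of Natarajan dimension $1$ \cite{Pab26a}. It also gives the lower bound of \cite{AHHM22} for \emph{binary} partial classes. We do not reprove either of these results.

\begin{thebibliography}{AHHM22}

\bibitem[AHHM22]{AHHM22}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes.
In \emph{FOCS 2021}, pages 658--671, 2022.

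\bibitem[BBG$^+$21]{BBG21}
K.~Balodis, S.~Ben-David, M.~G\"o\"os, S.~Jain, and R.~Kothari.
Unambiguous DNFs and Alon--Saks--Seymour.
In \emph{FOCS}, 2021.

\bibitem[BCD$^+$22]{BCD22}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff.
A characterization of multiclass learnability.
In \emph{FOCS}, 2022.

\bibitem[BHKL08]{BHKL08}
S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton.
Hat guessing games.
\emph{SIAM Journal on Discrete Mathematics}, 22(2):592--605, 2008.

\bibitem[BKT26]{BKT26}
R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e.
Ramsey obstructions to disambiguation.
arXiv:2609.16359, 2026.

\bibitem[DMY16]{DMY16}
O.~David, S.~Moran, and A.~Yehudayoff.
On statistical learning via the lens of compression.
arXiv:1610.03592, 2016.

\bibitem[DS14]{DS14}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
In \emph{COLT}, 2014.

\bibitem[Erd63]{Erd63}
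P.~Erd\H{o}s.
On a problem in graph theory.
\emph{The Mathematical Gazette}, 47:220--223, 1963.

\bibitem[GLM$^+$16]{GLM16}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.
\emph{SIAM Journal on Computing}, 45(5):1835--1869, 2016.

\bibitem[HMW24]{HMW24}
S.~Hanneke, S.~Moran, and T.~Waknine.
List sample compression and uniform convergence.
arXiv:2403.10889, 2024.

\bibitem[Hou26]{Hou26}
E.~Hou.
Local regularization does not characterize multiclass PAC learnability.
arXiv:2607.23449, 2026.

\bibitem[LW86]{LW86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Manuscript, 1986.

\bibitem[MY16]{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
\emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Pab24]{Pab24}
C.~Pabbaraju.
Multiclass learnability does not imply sample compression.
In \emph{ALT}, PMLR 237:930--944, 2024. arXiv:2308.06424.

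\bibitem[Pab26a]{Pab26a}
C.~Pabbaraju.
Optimal unambiguous DNFs and Alon--Saks--Seymour.
arXiv:2608.02533, 2026.

\bibitem[Pab26b]{Pab26b}
C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning.
arXiv:2604.24749 (revised version), 2026.

\bibitem[Sim22]{Sim22}
H.~U. Simon.
Tournaments, Johnson graphs, and NC-teaching.
arXiv:2205.02792, 2022.

\end{thebibliography}

\end{document}
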